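\documentclass[10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{define}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Env}{Env}

\title{\LARGE\bf Smooth Safe Control Using Control Barrier Functions:\\ Exact Selection in Near-Linear Time for Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control barrier functions reduce safety to a convex feasibility problem at each state. Solving these problems separately can produce a controller with very large derivatives even when a constant controller is feasible. We show that, in fixed dimension, a nearly smoothest solution takes the same order of worst-case oracle calls as an arbitrary one. Consider $N$ states in $\R^n$ that are at least $\eta$ apart. Each has a closed convex set of admissible inputs in $[-1,1]^m$ that contains a ball of radius $\eta$. For fixed $n,m,r$, a deterministic algorithm finds inputs that satisfy every constraint exactly and extend to a feedback of $C^r$ norm $O(M^*+\eta)$, where $M^*$ is the optimal norm. It uses $O(N\log(N/\eta))$ real arithmetic operations and $O(N\log(1/\eta))$ separation queries. Pointwise feasibility alone needs this many queries. The ball assumption can be dropped if projections are available. For Lipschitz selection on an arbitrary finite metric space the cost is $O(N^2+N^{3/2}\log(1/\eta))$, and the quadratic term is necessary for $m\ge2$. For barrier functions that are jointly feasible with a margin, we obtain an explicit spline controller that respects the input constraints and renders their compact safe set strongly invariant.
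\end{abstract}

\section{Introduction}

Control barrier functions (CBFs) express safety requirements as inequalities that are affine in the control input \cite{ames}. Together with actuator limits, they define a convex set of admissible inputs at each state, and a safe controller is a selection from these sets. The regularity of the selection matters. Its Lipschitz constant governs the slew rate demanded of the actuators and the sensitivity of the closed loop. Its higher derivatives enter backstepping designs directly \cite{taylor}.

The usual selection is the solution of a quadratic program (QP), which need not be Lipschitz even under strict feasibility \cite{mestres}. The authors in \cite{usevitch} avoid this difficulty by giving up continuity. They study the set-valued map of admissible inputs and propose using any measurable solution of a pointwise feasibility problem. The authors in \cite{cohen,agrawal} instead modify the pointwise rule so that it becomes smooth or Lipschitz. However, no pointwise rule can come close to the best achievable regularity (Example~\ref{ex:pointwise}). This raises the question of how much computation is saved by giving up regularity.

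On a finite set of $N$ states, the question belongs to the theory of Whitney extension. When the values are prescribed, an interpolant of nearly least $C^r$ norm can be computed in $O(N\log N)$ operations \cite{fk}. When the values must lie in convex sets, the least norm is determined up to a constant factor by subsets of bounded size \cite{fil,fs}, but there are far too many such subsets to inspect.

The closest work to ours is that of Fefferman and Pegueroles \cite{fp}. Their algorithm takes $C(\tau)N\log N$ operations and returns values in the constraint sets \emph{enlarged} by a factor $1+\tau$. Such values can violate the constraints by a fixed fraction of the input range. Taking $\tau$ very small is expensive, since approximating a convex body to relative accuracy $\tau$ generally requires a power of $1/\tau$ facets.

For exact constraints, Fefferman asked how the work needed to compute a nearly optimal Lipschitz selection on an $N$-point metric space scales with $N$, and whether general linear programming can be beaten \cite[Problem 1.16]{shv1}. Shvartsman obtained a quadratic algorithm for half-planes in $\R^2$ \cite{shv3}. We know of no earlier near-linear algorithm for exact selection from general convex sets over $\R^n$.

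Our first contribution is such an algorithm, for every fixed state dimension, input dimension and order of smoothness (Theorem~\ref{thm:main}). It is optimal in norm up to a constant factor and an additive term $O(\eta)$. Here $\eta$ is a lower bound on the spacing of the states and the inradius of the sets, and it enters the cost only logarithmically. The number of separation queries matches the lower bound for $N$ unrelated feasibility problems. On general metric spaces the same method gives the answer $\Theta(N^2)$ to Fefferman's question, with this additive term, for $m\ge2$ inputs and $2^{-\sqrt N}\le\eta\le cN^{-2}$ (Theorem~\ref{thm:lower}).

Our second contribution carries the guarantee from the samples to the continuum. For any number of CBFs that are jointly feasible with a margin $\mu$, we compute a $C^r$ controller that renders their compact safe set strongly invariant. Up to an additive $O(\mu)$, its norm is at most a constant times that of every controller with margin $\mu$ (Theorem~\ref{thm:safe}).

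The method combines constraint propagation \cite{mackworth} with the volume argument of cutting-plane methods \cite{gls}. It approximates a \emph{core} in the sense of \cite{fs,shv2}, meaning a Lipschitz set-valued map contained in the constraints. The main new observation is that a core computed only to a fixed relative accuracy already contains an exact solution. As in \cite{fk,fp}, we use well-separated pairs and convex sets of bounded complexity. The $C^r$ result calls on \cite{fil,fp} in its last step. The Lipschitz results need neither.

\section{Notation}

The Euclidean norm is $\nrm{\cdot}$, its closed unit ball is $B$, and $\nrm{\cdot}_\infty$ is the maximum norm. For sets we write $E\pm E'=\{z\pm z':z\in E,\ z'\in E'\}$. If $E$ is a convex body with centroid $c_E$, its contraction by $t\in[0,1]$ is
\[
E^{[t]}=c_E+(1-t)(E-c_E).
\]
For $F:\R^n\to\R^m$ we put $\nrm{F}_{C^r}=\max_{|\alpha|\le r}\sup_x\nrm{\partial^\alpha F(x)}$.

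The integers $n,m,r\ge1$ are fixed. The positive constants $c,C,C_1,\dots$ and those implicit in $O(\cdot)$ depend only on these integers. Unnumbered constants may change from line to line. As in \cite{fk,fp}, computation is in exact real arithmetic, and comparisons, square roots, logarithms, exponentials and integer parts have unit cost.

\section{Problem Formulation}

We study the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\cU\subset\R^m,
\end{equation}
with $f,g$ locally Lipschitz, and the safe set
\[
S=\{x:h_i(x)\le0,\ i=1,\dots,N_h\}.
\]

\begin{assume}\label{as:data}
The set $\cU\subseteq[-1,1]^m$ is a polytope with $p$ facets and contains a ball of radius $r_{\cU}>0$. Each $h_i$ has a locally Lipschitz gradient, and $S$ is nonempty and compact.
\end{assume}

Fix locally Lipschitz increasing functions $\alpha_i$ with $\alpha_i(0)=0$, and define
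\begin{align*}
\psi(x,u)&=\max_i\big[\nabla h_i(x)\cdot(f(x)+g(x)u)+\alpha_i(h_i(x))\big],\\
K_\mu(x)&=\{u\in\cU:\psi(x,u)\le-\mu\}.
\end{align*}

\begin{assume}\label{as:margin}
There are $\mu\in(0,1]$, $\kappa>0$ and a compact set $D\supseteq S+\kappa B$ such that $K_\mu(x)\neq\emptyset$ for all $x\in D$.
\end{assume}

\begin{remark}
By compactness, Assumption~\ref{as:margin} holds with suitable linear $\alpha_i$ if at each point of $S$ one input strictly decreases all the active $h_i$. This is the joint form of the strict CBF condition of \cite{usevitch}. At a corner it does not follow from individual strictness and transversality. An example is the origin for $\dot x_1=1$, $\dot x_2=2u$, $|u|\le1$ and $h_{1,2}=x_1\pm x_2$.
\end{remark}

\begin{define}
The set $S$ is strongly invariant for $\dot x\in G(x)$ if no absolutely continuous solution that starts in $S$ leaves it.
\end{define}

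We seek a safe controller whose norm is comparable to
\[
M_r(\mu)=\inf\{\nrm{k}_{C^r}:k(x)\in K_\mu(x)\ \ \forall x\in D\}.
\]
This requires coupling the feasibility problems at different states.

\begin{Example}\label{ex:pointwise}
Let $\cU=[-1,1]$ and $\mu\le1/4$. On $0\le x\le1$ consider the two alternative constraint functions $\psi_\pm(x,u)=x(\frac12\pm u)-\mu$. Each has a constant solution with margin $\mu$, namely $u=\mp\frac12$. The two functions coincide at $x=0$, so a rule that sees only the current state and its constraint returns the same value $u_0$ there. At $x=4\mu$, the inequality $\psi_\pm\le0$ forces $\pm u\le-\frac14$. For the sign with $\pm u_0\ge0$, the rule therefore has Lipschitz constant at least $1/(16\mu)$.
\end{Example}

The computational problem is the following. We are given a metric space $(X,\rho)$ with $N\ge2$ points and a closed convex set $K(x)\subseteq[-1,1]^m$ for each $x\in X$. We treat three settings:
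\begin{itemize}
\item[(A)] $X\subset\R^n$ has the Euclidean metric, and $\nrm{F}_*=\nrm{F}_{C^r}$ for $F\in C^r(\R^n,\R^m)$.
\item[(B)] $X\subset\R^n$ has the Euclidean metric, and $\nrm{F}_*$ is the Lipschitz constant of $F:X\to\R^m$.
\item[(C)] $\rho$ is any metric, given by its matrix, and $\nrm{F}_*$ is the Lipschitz constant of $F:X\to\R^m$.
\end{itemize}
In (B) and (C) we set $r=1$, and in (C) constants depend only on $m$. Let
\[
\cF(M)=\{F:\nrm{F}_*\le M,\ F(x)\in K(x)\ \forall x\in X\}
\]
and $M^*=\inf\{M:\cF(M)\ne\emptyset\}$. A \emph{selection of norm at most $M$} is the restriction to $X$ of a member of $\cF(M)$.

\begin{assume}\label{as:oracle}
A number $\eta\in(0,\frac12]$ is given such that
\begin{itemize}
\item[a)] distinct points of $X$ are at distance at least $\eta$;
\item[b)] each $K(x)$ contains a ball of radius $\eta$, at an unknown location, and has a separation oracle. Given $u$, the oracle either confirms $u\in K(x)$ or returns a closed half-space $H\supseteq K(x)$ with $u\notin\operatorname{int}H$.
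\end{itemize}
\end{assume}

Two known results will be used in setting (A).

\begin{theorem}[\cite{fil}]\label{thm:fil}
There are constants $\ell^\#,C$ with the following property. Let $X\subset\R^n$ be finite and let $K'(x)\subseteq\R^m$ be convex for $x\in X$. Suppose that every $Y\subseteq X$ with $|Y|\le\ell^\#$ admits a function $F$ with $\nrm{F}_{C^r}\le M$ and $F(x)\in K'(x)$ on $Y$. Then some $F$ with $\nrm{F}_{C^r}\le CM$ satisfies $F(x)\in K'(x)$ on $X$.
\end{theorem}

\begin{theorem}[\cite{fp}]\label{thm:fp}
Fix a constant $\tau>0$. Given $M>0$, a set $X$ of $N$ points in $\R^n$, and polytopes $K'(x)$ with $O(1)$ facets each, an algorithm with $O(N\log N)$ operations has one of two outcomes. Either it correctly reports that no $F$ with $\nrm{F}_{C^r}\le M$ satisfies $F(x)\in K'(x)$ on $X$, or it returns the values on $X$ of some $F$ with $\nrm{F}_{C^r}\le CM$ and
\[
F(x)\in K'(x)+\tau\,(K'(x)-K'(x))\quad\forall x\in X.
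\]
\end{theorem}

\section{Main Results}

Assumption~\ref{as:oracle} is in force through Theorem~\ref{thm:main}. Let $\cP$ be the space of $\R^m$-valued polynomials of degree less than $r$, and let $d=\dim\cP$. Write $J_xF\in\cP$ for the Taylor polynomial of $F$ at $x$, and set
\[
W(x,s)=\{P\in\cP:\nrm{\partial^\alpha P(x)}_\infty\le s^{r-|\alpha|}\ \ \forall|\alpha|<r\}.
\]
In (B) and (C) this means $\cP=\R^m$, $J_xF=F(x)$ and $W(x,s)=[-s,s]^m$. In all three settings,
\begin{equation}\label{eq:taylor}
J_xF-J_yF\in C_0\nrm{F}_*\,W(x,\rho(x,y)).
\end{equation}
Volume on $\cP$ is measured in the coordinates $\partial^\alpha P(x)$. It does not depend on $x$, since a change of base point is unitriangular.

Put $\ell=\ell^\#$ in (A) and $\ell=2m+1$ otherwise, and fix the constants
\begin{equation}\label{eq:tau}
\lambda=4(d+1),\qquad\tau=\lambda^{-\ell-1}.
\end{equation}

\subsection{A Network on the Sampled States}

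A \emph{network} is a graph in which each node $v$ has a location $x_v\in X$ and a tolerance $\tau_v\in(0,\tau]$. Each $x\in X$ is identified with one node located at $x$, called its terminal. An edge $e=vw$ has length $\rho(x_v,x_w)$ and tolerance $\tau_e=\min\{\tau_v,\tau_w\}$.

Tolerances will add up along walks, and small tolerances will be costly. We therefore use sparse shortcuts, in the spirit of \cite{arya,tz}, and give the rarer shortcuts the smaller tolerances.

\begin{lemma}\label{lem:net}
There is a network with these properties:
\begin{itemize}
\item[a)] Any two terminals $x,y$ are joined by a walk of length at most $C\rho(x,y)$ whose node tolerances, counted with multiplicity, sum to at most $\tau$.
\item[b)] Terminals have tolerance at least $\tau/14$, and no node is isolated.
\item[c)] For each constant $q\ge0$, the sum $\sum_e\tau_e^{-q}$ is $O(N)$ in (A) and (B), and $O(N^{3/2})$ in (C).
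\end{itemize}
It can be built in $O(N\log N)$ operations in (A) and (B), and in $O(N^2)$ operations in (C).
\end{lemma}

\begin{proof}
\emph{Settings (A) and (B).} Build the split tree $T$ of $X$ and its $O(N)$ well-separated pairs (see the Appendix). Starting with $q_0=0$, choose integers $q_{i+1}\equiv q_i\pmod{2^i}$ so that the sets
\[
T_i=\{A\in T:\operatorname{depth}A\equiv q_i\ (\mathrm{mod}\ 2^i)\}
\]
satisfy $|T_{i+1}|\le|T_i|/2$. One of the two possible residues always does this.

For each $A\in T_i$ create a node $(A,i)$ of level $i$. It is located at a fixed point of $A$ and has tolerance $\tau/(14(i+1)^2)$. The terminals are the nodes $(\{x\},0)$. There are three kinds of edges:
\begin{itemize}
\item $(A,i)$ is joined to $(A,i+1)$ if $A\in T_{i+1}$;
\item $(A,i)$ is joined to $(A',i)$ if $A'$ is the ancestor $2^i$ generations above $A$;
\item $(A,0)$ is joined to $(A',0)$ for each well-separated pair $\{A,A'\}$.
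\end{itemize}
An ancestor at level $i+1$ is found by two steps at level $i$, so the edges take $O(N)$ further operations. There are $O(2^{-i}N)$ edges meeting level $i$, and $\sum_i2^{-i}(i+2)^{2q}<\infty$. This proves b) and c).

For a), take a well-separated pair with $x\in A$ and $y\in A'$. The intervals of length $2^i$ with endpoints congruent to $q_i$ modulo $2^i$ form nested partitions of the line. Hence $[\operatorname{depth}A,\operatorname{depth}\{x\}]$ is tiled by the maximal such intervals that it contains. There are at most two of each length, and their lengths first increase and then decrease.

Following this tiling, and changing level by edges of the first kind, gives a walk from $x$ to $(A,0)$ with at most four nodes at each level. Its edges of the first kind have length zero. Each of its other edges has length at most the diameter of its upper end. By \eqref{eq:geom}, the walk has length at most $C\diam A\le C\rho(x,y)$.

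Do the same for $y$ and add the edge of the pair, whose length is at most $3\rho(x,y)$. The tolerances sum to at most $\frac{8\tau}{14}\sum_{i\ge0}(i+1)^{-2}<\tau$.

\emph{Setting (C).} The nodes are the points of $X$, each with tolerance $\tau/3$. By linear-time selection, find for each $x$ a set $B_x$ of its $\lceil\sqrt N\rceil$ nearest points. Let $R_x$ be the largest distance from $x$ to these points. Scan $X$ in order of increasing $R_x$, and declare $x$ a hub if $B_x$ is disjoint from $B_z$ for all earlier hubs $z$. There are at most $\sqrt N$ hubs, and each $x$ is within $2R_x$ of one.

Join each $x$ to $B_x$ and to all hubs. If $y\notin B_x$, then $\rho(x,y)\ge R_x$, so the walk from $x$ to $y$ through the hub nearest to $x$ has length at most $5\rho(x,y)$.
\end{proof}

\subsection{Propagation of Cuts}

The algorithm keeps a polytope $E_v\subset\cP$ at each node. This polytope encloses $J_{x_v}F$ for all $F\in\cF(M)$. The next lemma limits how small it can become.

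\begin{lemma}\label{lem:vol}
There are constants $C_1\ge1$ and $c_1\le1$ such that, with $M_1=C_1\eta^{-r}$ and $\nu=(c_1\eta^{r+2})^d$:
\begin{itemize}
\item[a)] $\cF(M_1/2)\ne\emptyset$.
\item[b)] If $M\ge\eta/2$ and $\cF(M/2)\ne\emptyset$, then for each $x\in X$ the set $\{J_xF:F\in\cF(M)\}$ has volume at least $\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
In (A), let $\chi_x=\chi((\cdot-x)/\eta)$, where $\chi$ is a fixed smooth function that equals $1$ near $0$ and is supported in $\frac13B$. In (B) and (C), let $\chi_x$ be the indicator of $x$. The supports are disjoint, and $\nrm{\chi_xP}_*\le C\eta^{-r}$ for $P\in W(x,1)$. The function $\sum_x\chi_xu_x$, with any $u_x\in K(x)$, proves a).

For b), take $F\in\cF(M/2)$ and $\beta=c\eta^{r+1}$ with $c$ small. Every $P\in\beta W(x,1)$ satisfies $\nrm{\chi_xP}_*\le\eta/4\le M/2$. Thus $F+\chi_xP\in\cF(M)$ provided that $F(x)+P(x)\in K(x)$, and its Taylor polynomial at $x$ is $J_xF+P$.

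Contract the ball of Assumption~\ref{as:oracle} toward $F(x)$ with ratio $\beta/2$. The result is a ball of radius $\beta\eta/2$ inside $K(x)\cap(F(x)+[-\beta,\beta]^m)$. So $P(x)$ may range over a ball of that radius, while the other coordinates of $P$ range freely over $[-\beta,\beta]$.
\end{proof}

For an edge $e=vw$, let $W_e=C_0W(x_v,\rho(x_v,x_w))$, where one orientation of $e$ is fixed for this definition. This set is symmetric about $0$. For $x\in X$, let $A_x(M)=\{P\in\cP:P(x)\in K(x)\}$, intersected with $MW(x,1)$ in setting (A).

\begin{define}
A family $(E_v)$ of $d$-dimensional polytopes is \emph{stable at $M$} if
\begin{align}
E_v^{[\tau_v]}&\subseteq E_w+MW_e,\label{eq:t1}\\
E_x^{[\tau_x]}&\subseteq A_x(M)\label{eq:t2}
\end{align}
for both orientations of every edge $e=vw$ and for every terminal $x$.
\end{define}

\begin{lemma}\label{lem:prop}
Given the network, one can compute a positive $M\le4\max\{M^*,\eta\}$ and a family that is stable at $M$, in which each terminal polytope has $O(1)$ facets. This takes $O(N\log(1/\eta))$ oracle calls. It takes $O(N\log(1/\eta))$ operations in (A) and (B), and $O(N^{3/2}\log(1/\eta))$ operations in (C).
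\end{lemma}

\begin{proof}
\emph{The algorithm.} Start with $M=M_1$ and $E_v=M_1W(x_v,1)$. A \emph{phase} begins by placing all the tests \eqref{eq:t1}, \eqref{eq:t2} in a queue. A test at $v$ is performed by checking each vertex of $E_v^{[\tau_v]}$. If a vertex $z$ fails, we obtain a closed half-space $H$ that contains the right-hand side of the test and has $z\notin\operatorname{int}H$.

If $\vol(E_v\cap H)<\nu$, the algorithm aborts and returns the last saved pair $(M,(E_v))$. Otherwise it replaces $E_v$ by a polytope containing $E_v\cap H$ that has at most $C\tau_v^{-C}$ facets and at most $1+\tau_v^d/6$ times its volume (Lemma~\ref{lem:simplify}). It then queues all tests that involve $E_v$.

When the queue is empty, the family is stable and is saved together with $M$. If $M\le\eta$, this pair is returned. Otherwise $M$ is halved, and the next phase starts from the current polytopes.

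\emph{Correctness.} At all times,
\begin{equation}\label{eq:inv}
J_{x_v}F\in E_v\quad\text{for all nodes $v$ and all }F\in\cF(M).
\end{equation}
This holds initially and survives the halving of $M$. It also survives an update, because \eqref{eq:taylor} and \eqref{eq:inv} place $J_{x_v}F$ in the right-hand side of every test at $v$, and hence in $H$.

Every phase has $M>\eta/2$. By Lemma~\ref{lem:vol}, a phase at $M$ can therefore abort only if $\cF(M/2)=\emptyset$, and the first phase does not abort. So the returned value satisfies $M\le\eta$ or $\cF(M/4)=\emptyset$. In both cases $M\le4\max\{M^*,\eta\}$.

\emph{Cost.} Since $z\in E_v^{[\tau_v]}$, the body $z+\tau_v(E_v-c_{E_v})$ lies in $E_v$, and its centroid is $z$. By Gr\"unbaum's inequality, at least a third of its volume lies outside $H$. An update therefore multiplies $\vol E_v$ by at most
\[
(1-\tau_v^d/3)(1+\tau_v^d/6)\le1-\tau_v^d/6.
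\]
The volume starts at $(2M_1)^d$ and stays at least $\nu$. Hence $v$ is updated $O(\tau_v^{-d}\log(1/\eta))$ times \emph{over all phases together}. There are $O(\log(1/\eta))$ phases.

It follows that each edge $e$ is tested $O(\tau_e^{-d}\log(1/\eta))$ times. In fixed dimension, vertices, volumes, centroids and Minkowski sums of polytopes take time polynomial in the number of facets. A test on $e$, with the update it may cause, thus costs $O(\tau_e^{-C})$. Each terminal undergoes \eqref{eq:t2} only $O(\log(1/\eta))$ times, at $O(1)$ oracle calls and operations each. Saving the family costs $O(\sum_e\tau_e^{-C})$ per phase. Lemma~\ref{lem:net}c) gives the stated totals.
\end{proof}

\subsection{From Relative Errors to Exact Inclusions}

The error allowed in \eqref{eq:t1} is proportional to the size of $E_v$, which may be far larger than the length of the edge. We now show that contraction absorbs this error completely. Let $(E_v)$ be stable at $M$, and define
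\[
\Gamma_j(x)=E_x^{[\lambda^j\tau]},\qquad x\in X,\quad0\le j\le\ell.
\]
By \eqref{eq:tau}, these are nested homothetic copies of $E_x$ with ratio at least $1/2$.

\begin{lemma}\label{lem:chain}
For all $x,y\in X$ and $0\le j<\ell$,
\begin{gather}
\Gamma_{j+1}(x)\subseteq\Gamma_j(y)+CM\,W(x,\rho(x,y)),\label{eq:c1}\\
\Gamma_{j+1}(x)+\tau(E_x-E_x)\subseteq\Gamma_j(x)\subseteq A_x(M).\label{eq:c2}
\end{gather}
\end{lemma}

\begin{proof}
Put $t=\lambda^j\tau$. By convexity,
\[
\Gamma_j(x)=\Gamma_{j+1}(x)+(\lambda-1)t\,(E_x-c_{E_x}).
\]
Since $(\lambda-1)t\ge(d+1)\tau$, the first inclusion in \eqref{eq:c2} follows from \eqref{eq:centroid}. The second follows from \eqref{eq:t2} and $\tau_x\le t$.

For \eqref{eq:c1} we may assume $x\ne y$. Let $x=v_0,\dots,v_q=y$ be the walk of Lemma~\ref{lem:net}, with edges $e_1,\dots,e_q$. Fix a linear functional $\theta$ on $\cP$ and write
\[
a_i=\max_{E_{v_i}}\theta,\quad w_i=a_i-\min_{E_{v_i}}\theta,\quad b_i=M\max_{W_{e_i}}\theta,
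\]
and $b=\sum_ib_i$. Applying $\theta$ to \eqref{eq:t1} in the forward direction gives
\begin{equation}\label{eq:fwd}
a_{i-1}-\tau_{v_{i-1}}w_{i-1}\le a_i+b_i.
\end{equation}
Comparing widths in the backward direction gives $(1-\tau_{v_i})w_i\le w_{i-1}+2b_i$. The tolerances sum to at most $\tau\le1/4$, so
\[
w_i\le2(w_0+2b)\quad\text{for all }i.
\]
Summing \eqref{eq:fwd} now yields $a_q\ge a_0-2\tau w_0-2b$. As $\tau\le t\le1/4$,
\[
\max_{\Gamma_j(y)}\theta\ \ge\ a_q-tw_q\ \ge\ a_0-4tw_0-3b.
\]
On the other hand, \eqref{eq:centroid} gives $a_0-\theta(c_{E_x})\ge w_0/(d+1)$, and so
\[
\max_{\Gamma_{j+1}(x)}\theta\ \le\ a_0-\frac{\lambda t}{d+1}w_0\ =\ a_0-4tw_0.
\]
Since $\theta$ is arbitrary, $\Gamma_{j+1}(x)\subseteq\Gamma_j(y)+3M\sum_iW_{e_i}$. Lemma~\ref{lem:sum} finishes the proof.
\end{proof}

\subsection{Lipschitz Selections}

We next extract a selection from the sets $\Gamma_j$, treating the axes of $E_x$ from the longest to the shortest. The use of orthogonal projections onto affine subspaces goes back to the affine-valued selection theorem in \cite{bs}.

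\begin{lemma}\label{lem:lip}
Given the output of Lemma~\ref{lem:prop}, a selection of norm at most $CM$ can be computed in $O(N\log N)$ operations in (B), and in $O(N^2)$ operations in (C).
\end{lemma}

\begin{proof}
In (C), let $\varrho=CM\rho$. In (B), let $\varrho$ be $CM$ times the shortest-path distance in the network, a distance that lies between $\rho$ and a constant multiple of $\rho$. For $C$ large enough, \eqref{eq:c1} gives
\begin{equation}\label{eq:c3}
\Gamma_{i+1}(x)\subseteq\Gamma_i(y)+\varrho(x,y)B.
\end{equation}
In this proof Lipschitz constants refer to $\varrho$, and we abbreviate $\varrho(x,y)$ to $\varrho$.

For $\phi:X\to\R$, the McShane envelope \cite{mcshane}
\[
\Env_\Lambda\phi(x)=\min_{y\in X}\,[\phi(y)+\Lambda\varrho(x,y)]
\]
is $\Lambda$-Lipschitz and at most $\phi$. It is computed by Dijkstra's algorithm in $O(N\log N)$ operations in (B), and directly in $O(N^2)$ operations in (C). The construction below uses $O(1)$ envelopes and $O(1)$ other operations per point.

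Apply Lemma~\ref{lem:flag} to $Z_x=E_x-E_x$. This gives subspaces $V_j(x)$ and numbers $s_1(x)\ge\dots\ge s_m(x)>s_{m+1}(x)=0$. Taking difference sets in \eqref{eq:c3} with $i=0$ gives
\begin{equation}\label{eq:Z}
\tfrac12Z_x\subseteq Z_y+2\varrho B.
\end{equation}
For $1\le j\le m$, some unit vector $e\in V_j(x)$ is orthogonal to $V_{j-1}(y)$. Applying \eqref{eq:Z} and \eqref{eq:flag} to $c_0s_j(x)e\in Z_x$ shows that
\begin{equation}\label{eq:s}
s_j(x)\le C(s_j(y)+\varrho).
\end{equation}
This also holds for $j=m+1$.

We will use the following smoothing step. Suppose that a map $\pi:X\to\R^m$ satisfies
\begin{equation}\label{eq:coarse}
\nrm{\pi(x)-\pi(y)}\le C(\varrho+s_{j+1}(x)+s_{j+1}(y)).
\end{equation}
By \eqref{eq:s}, the right-hand side is at most $C'(\varrho+s_{j+1}(x))$. Applying $\Env_{C'}$ to each coordinate of $\pi$ therefore gives an $O(1)$-Lipschitz map whose value at $x$ is within $O(s_{j+1}(x))$ of $\pi(x)$.

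For $j=0,\dots,m$ we construct an $O(1)$-Lipschitz map $k_j$ with
\begin{equation}\label{eq:ind}
\dist\big(k_j(x),\Gamma_{2(m-j)+1}(x)\big)\le Cs_{j+1}(x).
\end{equation}
Then $k_m(x)\in\Gamma_1(x)\subseteq K(x)$, which proves the lemma.

Let $c_x$ be the centroid of $E_x$. It lies in every $\Gamma_i(x)$, and \eqref{eq:c3} gives $\nrm{c_x-c_y}\le\varrho+s_1(y)$. Smoothing the map $x\mapsto c_x$ produces $k_0$. Now suppose that $k_{j-1}$ has been built, and put $i=2(m-j)+1$ and $\epsilon=c_0\tau$.

\emph{Step 1: reducing the error from $Cs_j$ to $\epsilon s_j$.} Let $\bar s=\Env_1s_j$. By \eqref{eq:s}, $cs_j\le\bar s\le s_j$. Hence $k_{j-1}(x)$ is within $C_2\bar s(x)$ of $\Gamma_{i+2}(x)$. Fix a finite $\frac\epsilon2$-dense subset $\mathcal A$ of $C_2B$. For $a\in\mathcal A$, the maps $q_a=k_{j-1}+\bar s\,a$ are $(\Lambda-1)$-Lipschitz for some constant $\Lambda$. Set
\[
\phi_a=\Env_\Lambda\big[\dist(q_a(\cdot),\Gamma_{i+2}(\cdot))\big].
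\]
By \eqref{eq:c3},
\[
\dist(q_a(x),\Gamma_{i+1}(x))\le\phi_a(x)\le\dist(q_a(x),\Gamma_{i+2}(x)).
\]
The weights $\omega_a=\max\{0,\epsilon\bar s-\phi_a\}$ are $O(1)$-Lipschitz. By the upper bound on $\phi_a$, their sum $\omega$ is at least $\epsilon\bar s/2$. Define
\[
\bar a=\frac1\omega\sum_a\omega_aa,\qquad q=k_{j-1}+\bar s\,\bar a.
\]
The lower bound on $\phi_a$ and convexity give
\begin{equation}\label{eq:q}
\dist(q(x),\Gamma_{i+1}(x))\le\epsilon s_j(x).
\end{equation}
The identity
\[
\omega(x)(\bar a(x)-\bar a(y))=\sum_a(\omega_a(x)-\omega_a(y))(a-\bar a(y))
\]
shows that $\bar s(x)\nrm{\bar a(x)-\bar a(y)}\le C\varrho$. Hence $q$ is $O(1)$-Lipschitz.

\emph{Step 2: reducing the error from $\epsilon s_j$ to $s_{j+1}$.} Let $\Pi_x$ be the orthogonal projection onto $V_j(x)$, and let $Q_x=I-\Pi_x$. Put
\[
\xi_x=Q_x(c_x-q(x)),\qquad\pi(x)=q(x)+\xi_x.
\]
By \eqref{eq:q}, some $z\in\Gamma_{i+1}(x)$ satisfies $\nrm{q(x)-z}\le\epsilon s_j(x)$. Then $\Pi_x(q(x)-z)\in\tau Z_x$ by \eqref{eq:flag}. By \eqref{eq:c2}, the point $z'=z+\Pi_x(q(x)-z)$ lies in $\Gamma_i(x)$. Moreover, $\pi(x)-z'=Q_x(c_x-z)$ has norm at most $s_{j+1}(x)$. Consequently
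\begin{equation}\label{eq:pi}
\dist(\pi(x),\Gamma_i(x))\le s_{j+1}(x),\qquad\nrm{\xi_x}\le2s_j(x).
\end{equation}

It remains to prove \eqref{eq:coarse}. By symmetry assume $s_j(y)\le s_j(x)$. Write $\Delta=\pi(y)-\pi(x)$ and $\zeta=\varrho+s_{j+1}(x)+s_{j+1}(y)$. Since $i\ge1$, \eqref{eq:pi} and \eqref{eq:c3} place $\pi(y)$ within $s_{j+1}(y)+\varrho$ of $E_x$. Thus
\[
\nrm{Q_x\Delta}=\nrm{Q_x(\pi(y)-c_x)}\le\zeta.
\]
Also $\Pi_x\Delta=\Pi_x(q(y)-q(x))+\Pi_x\xi_y$, and the first term is $O(\varrho)$. For a unit vector $e\in V_j(x)$, \eqref{eq:Z} and \eqref{eq:flag} give $\frac12c_0s_j(x)\nrm{Q_ye}\le2\zeta$. Therefore
\[
|e\cdot\xi_y|=|Q_ye\cdot\xi_y|\le\frac{4\zeta}{c_0s_j(x)}\,2s_j(y)\le\frac{8\zeta}{c_0}.
\]
So $\nrm{\Delta}\le C\zeta$, which is \eqref{eq:coarse}. Smoothing $\pi$ and using \eqref{eq:pi} gives a map $k_j$ that satisfies \eqref{eq:ind}.
\end{proof}

\subsection{Smooth Selections}

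In setting (A), the sets $\Gamma_j$ provide simple polytopes that lie inside the constraints with room to spare, yet still admit a selection of nearly optimal norm.

\begin{lemma}\label{lem:smooth}
In (A), given the output of Lemma~\ref{lem:prop}, a selection of norm at most $CM$ can be computed in $O(N\log N)$ operations.
\end{lemma}

\begin{proof}
Let $K'(x)=\{P(x):P\in\Gamma_1(x)\}$. This polytope has $O(1)$ facets, and \eqref{eq:c2} gives
\begin{equation}\label{eq:room}
K'(x)+\tau(K'(x)-K'(x))\subseteq K(x).
\end{equation}

Let $Y\subseteq X$ have at most $\ell=\ell^\#$ points, and root a minimum spanning tree of $Y$ at any point $y_0$. Choose $P_{y_0}\in\Gamma_\ell(y_0)$. Moving down the tree, use \eqref{eq:c1} to choose, for each point $y$ of depth $j$ with parent $x$, a polynomial $P_y\in\Gamma_{\ell-j}(y)$ such that
\[
P_x-P_y\in CM\,W(x,\rho(x,y)).
\]
Depths are less than $\ell$, so $P_y\in\Gamma_1(y)\subseteq MW(y,1)$ for all $y\in Y$.

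For arbitrary $x,y\in Y$, each edge on the tree path from $x$ to $y$ has length at most $\rho(x,y)$, by minimality of the tree. Lemma~\ref{lem:sum} thus extends the last display to all pairs in $Y$. Whitney's theorem now gives a function $F$ with $\nrm{F}_{C^r}\le CM$ and $F(y)=P_y(y)\in K'(y)$ on $Y$.

By Theorem~\ref{thm:fil}, some $F$ with $\nrm{F}_{C^r}\le C_3M$ satisfies $F(x)\in K'(x)$ on all of $X$. Run the algorithm of Theorem~\ref{thm:fp} on $K'$ with the bound $C_3M$. It cannot report failure, and by \eqref{eq:room} the values it returns lie in the sets $K(x)$.
\end{proof}

\subsection{The Cost of Regularity}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $n,m,r$ and let Assumption~\ref{as:oracle} hold. A deterministic algorithm computes inputs $u_x\in K(x)$, $x\in X$, that are the values of a function $F$ with
\[
\nrm{F}_*\le C\max\{M^*,\eta\}.
\]
It makes $O(N\log(1/\eta))$ oracle calls. The number of other operations is $O(N\log N+N\log(1/\eta))$ in (A) and (B), and $O(N^2+N^{3/2}\log(1/\eta))$ in (C).
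\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:net} and~\ref{lem:prop}, followed by Lemma~\ref{lem:lip} or Lemma~\ref{lem:smooth}.
\end{proof}

The algorithm needs no estimate of $M^*$. If the pointwise QP can be solved, it needs no constraint qualification either.

\begin{corr}\label{cor:proj}
Theorem~\ref{thm:main} remains true if Assumption~\ref{as:oracle}b) is replaced by the following: each $K(x)$ is nonempty, and an oracle returns the point of $K(x)$ nearest to any given $u$.
\end{corr}

\begin{proof}
Put $\beta=\eta^{r+1}$. A projection onto $K(x)$ provides a separation oracle for $\frac12(K(x)+\beta B)$. Apply Theorem~\ref{thm:main} to these sets with $\beta/2$ in place of $\eta$. Double the returned values and project each onto $K(x)$. Each projection moves a value by at most $\beta$. With the cutoffs $\chi_x$ of Lemma~\ref{lem:vol}, these corrections add at most $C\beta\eta^{-r}=C\eta$ to the norm.
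\end{proof}

Neither the number of separation queries nor the quadratic term in (C) can be reduced.

\begin{theorem}\label{thm:lower}
Consider deterministic algorithms for instances satisfying Assumption~\ref{as:oracle}.
\begin{itemize}
\item[a)] Finding any $u_x\in K(x)$ for all $x\in X$, with no regularity requirement, takes at least $N(\log_3(1/\eta)-1)$ oracle calls in the worst case.
\item[b)] In (C), let $m\ge2$ and $C_*\ge1$. There is $c_*=c_*(m,C_*)>0$ such that, for $\eta\le c_*N^{-2}$, finding a selection of norm at most $C_*\max\{M^*,\eta\}$ requires reading $N(N-2)/2$ distances in the worst case.
\end{itemize}
\end{theorem}

\begin{proof}
a) This is the usual bisection adversary. It keeps an interval $I_x$ for each $x$, initially $[-1,1]$. On a query $u$ at $x$, it replaces $I_x$ by an outer third that misses the first coordinate of $u$, and returns the corresponding half-space. It treats the output $u_x$ as one more query.

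Suppose that the algorithm makes fewer than $\log_3(1/\eta)-1$ queries at some $x$. The final $I_x$ then has length at least $2\eta$. The set $K(x)=I_x\times[-1,1]^{m-1}$ is consistent with all the answers and excludes $u_x$. At any point where another division would make the interval shorter than $2\eta$, the adversary fixes its set and answers truthfully from then on.

b) Let $X=\{1/N,2/N,\dots,1\}$ and
\[
K(t)=\{u\in[-1,1]^m:|u_2-tu_1+t^2/2|\le2\eta\}.
\]
Each set contains a ball of radius $\eta$. Any two sets $K(t),K(s)$ share the point $(\frac{t+s}2,\frac{ts}2,0,\dots,0)$. Run the algorithm on the metric in which all nonzero distances are $1$. Call a pair \emph{close} if its two outputs are within $2\sqrt m\,C_*\eta$ of each other.

No point belongs to two close pairs. Otherwise, for some $u$, the quadratic $t\mapsto u_2-tu_1+t^2/2$ would be $O(C_*\eta)$ at three points of $X$. Its second divided difference, which is $1/2$, would then be $O(C_*\eta N^2)$. This is impossible for small $c_*$.

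Suppose that a pair that is not close has an unread distance. Changing that distance to $\eta$ preserves the triangle inequality and the output. The new instance has $M^*\le2\sqrt m$, because the pair can be given a common value. The output has norm greater than $2\sqrt m\,C_*$, a contradiction. So all but at most $N/2$ pairs are read.
\end{proof}

\subsection{Strong Invariance of the Composed Set}

We return to the system \eqref{eq:sys}. Let $L\ge1$ be a known constant such that
\[
|\psi(x,u)-\psi(y,u')|\le L(\nrm{x-y}+\nrm{u-u'})
\]
on $D\times\cU$. Define
\[
\delta=\frac{\min\{\kappa,\mu/(2L)\}}{(r+2)\sqrt n},\qquad
\eta=\min\Big\{\delta,\frac{\mu r_{\cU}}{4\sqrt mL}\Big\}.
\]
Let $X=D\cap\delta\mathbb Z^n$, $N=|X|$ and $D'=S+\frac\kappa2B$.

\begin{theorem}\label{thm:safe}
Fix $n,m,r$ and let Assumptions~\ref{as:data} and~\ref{as:margin} hold. Given $X$ and the coefficients of the constraints at its points, one can compute in
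\[
O\big(N\log N+(N_h+p)N\log(1/\eta)\big)
\]
operations a spline controller $k:D'\to\cU$ with these properties:
\begin{itemize}
\item[a)] Each evaluation of $k$ takes $O(1)$ operations.
\item[b)] $k$ extends to $\R^n$ with $\nrm{k}_{C^r}\le C\max\{M_r(\mu),\mu\}$, where $C$ depends only on $n,m,r$.
\item[c)] $\psi(x,k(x))\le-\mu/4$ for every $x\in D'$.
\item[d)] $S$ is strongly invariant for
\[
\dot x\in\Big\{f(x)+g(x)u:u\in\cU,\ \nrm{u-k(x)}\le\frac\mu{4L}\Big\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take $K(y)=K_{\mu/2}(y)$ for $y\in X$. Contract the ball of Assumption~\ref{as:data} toward a point of $K_\mu(y)$ with ratio $\mu/(4\sqrt mL)$. Since $\diam\cU\le2\sqrt m$, the result lies within $\mu/(2L)$ of that point, and hence in $K(y)$. So Assumption~\ref{as:oracle} holds, and an oracle call consists of checking $N_h+p$ inequalities. Also $M^*\le M_r(\mu)$ and $\eta\le\mu$. Theorem~\ref{thm:main} in setting (A) gives values $F(y)\in K(y)$ of a function with $\nrm{F}_{C^r}\le C\max\{M_r(\mu),\mu\}$.

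Let $\mathsf B$ be the tensor product of centered cardinal B-splines of degree $r+1$ \cite{deboor}. It is nonnegative, of class $C^r$, and supported in $[-\frac{r+2}2,\frac{r+2}2]^n$. Its integer translates sum to one. Set
\[
k(x)=\sum_{y\in\delta\mathbb Z^n}F(y)\,\mathsf B\big((x-y)/\delta\big).
\]
Only $O(1)$ terms are nonzero, and these have $\nrm{x-y}\le\min\{\kappa/2,\mu/(4L)\}$. For $x\in D'$ all such $y$ belong to $X$. This proves a), and it shows that $k(x)\in\cU$.

Each of these $y$ also satisfies $\psi(x,F(y))\le-\mu/2+\mu/4$. Since $\psi$ is convex in $u$, c) follows.

For $|\alpha|\le r$, the B-spline differentiation formula expresses $\partial^\alpha k(x)$ as a convex combination of difference quotients of $F$ of order $\alpha$. Each quotient is an average of $\partial^\alpha F$. Hence $\nrm{k}_{C^r}\le\nrm{F}_{C^r}$, which proves b).

Finally, c) shows that every input allowed in d) has $\psi(x,u)\le0$ for $x\in D'$. While a solution stays in $D'$, we therefore have $\frac{d}{dt}h_i(x(t))\le-\alpha_i(h_i(x(t)))$ almost everywhere. So $h_i$ cannot increase on a time interval on which it is positive. As $D'$ is a neighborhood of $S$, a solution that starts in $S$ cannot leave it.
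\end{proof}

\section{Conclusion}

In fixed dimension, an exactly feasible selection of nearly least Lipschitz or $C^r$ norm takes the same order of separation queries as pointwise feasibility. For states in $\R^n$ it also takes near-linear time. Applied to CBFs that are jointly feasible with a margin, this gives smooth safe controllers that need no online optimization.

The constants grow rapidly with the dimensions and the order of smoothness, and the grid in Theorem~\ref{thm:safe} is exponential in $n$. These are therefore complexity results, and we make no claim of practical efficiency. For explicitly given polytopes, where Theorem~\ref{thm:lower}a) does not apply, we do not know whether the dependence on $\log(1/\eta)$ can be removed.

\section{Appendix}

We use three groups of classical facts.

\emph{Centroids.} Every convex body $E\subset\R^d$ satisfies Minkowski's inclusion $-(E-c_E)\subseteq d(E-c_E)$. Hence
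\begin{equation}\label{eq:centroid}
E-E\subseteq(d+1)(E-c_E).
\end{equation}
Gr\"unbaum's inequality \cite{grunbaum} states that a closed half-space containing $c_E$ contains at least the fraction $(d/(d+1))^d>1/3$ of the volume of $E$.

\emph{Split trees} \cite{ck}. The split tree of $X\subset\R^n$ has root $X$ and singletons as leaves. The two children of a set are obtained by bisecting the longest side of its bounding box. In $O(N\log N)$ operations one can build this tree together with a list of $O(N)$ \emph{well-separated pairs} of its nodes. For all $x\ne y$ in $X$, some listed pair has $x\in A$, $y\in A'$ and $\diam A,\diam A'\le\nrm{x-y}$. The longest side of the bounding box is at least halved every $n$ generations. Hence every chain of nodes $A=A_0\supsetneq A_1\supsetneq\cdots$ satisfies
\begin{equation}\label{eq:geom}
\textstyle\sum_i\diam A_i\le C\diam A.
\end{equation}

\emph{Whitney's theorem for finite sets} \cite[Ch.~VI]{stein}. Let $Y\subset\R^n$ be finite. Suppose that $P_x\in MW(x,1)$ and $P_x-P_y\in MW(x,\nrm{x-y})$ for all $x,y\in Y$. Then some $F$ with $\nrm{F}_{C^r}\le CM$ satisfies $J_xF=P_x$ on $Y$.

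\begin{lemma}\label{lem:sum}
Let $x=z_0,\dots,z_q$ be points of $X$ whose steps $l_i=\rho(z_{i-1},z_i)$ sum to $O(s)$, where $s>0$. If $z_i'\in\{z_{i-1},z_i\}$, then $\sum_iW(z_i',l_i)\subseteq CW(x,s)$.
\end{lemma}

\begin{proof}
Both $l_i$ and $\rho(x,z_i')$ are $O(s)$. For $P\in W(z_i',l_i)$ and $|\alpha|<r$, expansion about $z_i'$ gives
\[
\nrm{\partial^\alpha P(x)}_\infty\le C\sum_{j=0}^{r-1-|\alpha|}l_i^{\,r-|\alpha|-j}s^j\le Cl_is^{r-1-|\alpha|}.
\]
Now sum over $i$.
\end{proof}

The next lemma is a standard construction; compare \cite{ahv}.

\begin{lemma}\label{lem:simplify}
Let $E\subset\R^d$ be a $d$-dimensional polytope with $q$ facets, and let $0<\epsilon<1$. In $O((q/\epsilon)^C)$ operations one can find a polytope $E'\supseteq E$ with $O(\epsilon^{-d})$ facets and $\vol E'\le(1+\epsilon)\vol E$.
\end{lemma}

\begin{proof}
Find a simplex of largest volume among those spanned by vertices of $E$. By maximality, the barycentric coordinates of each point of $E$ lie in $[-1,1]$. After an affine change of variables we may thus assume $cB\subseteq E\subseteq CB$.

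Let $E'$ be the intersection of the supporting half-spaces of $E$ whose normals lie in an $\epsilon'$-dense set of $O((\epsilon')^{-d})$ unit vectors, where $\epsilon'\le1/2$. Then $E'\subseteq2CB$. The support functions of $E$ and $E'$ agree at the chosen normals, so they differ by at most $3C\epsilon'$ on the unit sphere. Hence $E'\subseteq(1+3C\epsilon'/c)E$. Take $\epsilon'$ to be a small constant multiple of $\epsilon$.
\end{proof}

\begin{lemma}\label{lem:flag}
Let $Z=-Z\subset\R^m$ be an $m$-dimensional polytope with $O(1)$ vertices. In $O(1)$ operations one can find subspaces $V_0,\dots,V_m$ with $\dim V_j=j$ and numbers $s_1\ge\dots\ge s_m>s_{m+1}=0$ such that
\begin{equation}\label{eq:flag}
V_j\cap c_0s_jB\subseteq Z\subseteq V_j+s_{j+1}B.
\end{equation}
Here $c_0\in(0,1]$ depends only on $m$, and for $j=0$ only the second inclusion is asserted.
\end{lemma}

\begin{proof}
Let $V_0=\{0\}$. Let $z_j$ be a vertex of $Z$ farthest from $V_{j-1}$, let $s_j$ be its distance from $V_{j-1}$, and put $V_j=V_{j-1}+\R z_j$. The second inclusion is immediate.

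In the Gram--Schmidt basis, the matrix with columns $z_1,\dots,z_j$ is $\operatorname{diag}(s_1,\dots,s_j)\,R$, where $R$ is unitriangular with entries in $[-1,1]$. Thus $\nrm{R^{-1}}\le C$. Every $z\in V_j$ can therefore be written as $\sum_it_iz_i$ with $\sum_i|t_i|\le C\nrm{z}/s_j$. Since $Z$ is convex and symmetric, the first inclusion follows.
\end{proof}

\end{document}
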